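\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cd}{\mathcal{C}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Exponential Training Lower Bounds for\\ Transformer Channel Decoders}
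\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalization bounds for the Error Correction Code Transformer (ECCT) control overfitting, but leave open whether training ever finds a good decoder. We prove that on codes of large dual distance $d^{\perp}$ it does not do so in polynomial time. On a fixed noisy channel, mini-batch SGD or Adam, with bounded gradients and inverse-polynomial gradient noise, needs $\exp(\Omega(d^{\perp}))$ steps to improve noticeably on uncoded hard decisions. This holds for every depth, width and attention mask, and uses no complexity assumption. We then characterize the codes that gradient methods with the symmetry of ECCT can learn. Start with no parity checks, and repeatedly add any check that can be guessed with inverse-polynomial advantage from those already added. Polynomially many steps suffice for some such method if and only if the resulting checks suffice for decoding. It follows that $t$-error-correcting BCH codes with $\log n\ll t\ll\sqrt n$ need $e^{(1+o(1))t}$ steps at half their decoding radius, and that Reed--Muller codes of constant rate need $\exp(n^{1/2+o(1)})$ steps. Polynomially many steps suffice for LDPC codes and for capacity-achieving polar codes.
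\end{abstract}

\section{Introduction}

Neural networks have become a serious alternative to classical channel decoders at short block lengths. Model-based designs attach trainable weights to belief propagation \cite{nachmani}. Model-free designs use a general-purpose network and leave the decoding algorithm to be discovered by training.

Early model-free decoders needed a training effort that grew exponentially with the code dimension \cite{wangwicker,gruber}. Bennatan \emph{et al.} \cite{bennatan} removed the dependence on the transmitted codeword by giving the network only the reliabilities and the syndrome. The Error Correction Code Transformer (ECCT) \cite{ecct} combines this input with masked self-attention, and performs very well on short BCH, polar and LDPC codes. Even so, syndrome-based decoders remain best suited to fairly short codes of small redundancy \cite{lebidan}.

Most of the available theory concerns overfitting. Adiga \emph{et al.} \cite{adiga} bounded the generalization gap of neural belief propagation. Zhang, Chen, Jiang and Xia \cite{zhang}, whose work is our starting point, gave such bounds for ECCT. Their bounds call for a training set of size polynomial in the length, width and depth, and the sparsity of the parity checks enters inside a logarithm. The sample complexity of general Transformers is studied in \cite{yang}, and reliability certificates for neural polar decoders in \cite{zhu}.

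However, a decoder that ignores the code also has a small generalization gap. A guarantee on unseen codewords requires an answer to a second question: \emph{For which codes can gradient training produce a reliable decoder in polynomially many steps, and which parameter of the code determines the cost?}

In this paper, we answer this question for a class of training methods that contains ECCT with its usual initialization and optimizers, under a small gradient noise. Our contributions are as follows. (1) We prove a lower bound that is exponential in the dual distance (Theorem~\ref{thm:dual}). All weights are trained, and the bound does not depend on the size of the network. (2) We define a closure operation on parity checks and show that it determines polynomial trainability within this class, for every linear code and every symmetric channel (Theorem~\ref{thm:closure}). (3) We find the exact exponent of the training cost for BCH and Reed--Muller codes, and show that the cost is polynomial for LDPC and polar codes (Theorems~\ref{thm:algebraic} and~\ref{thm:polar}). To our knowledge, these are the first superpolynomial lower bounds for training a neural channel decoder on efficiently decodable codes. The upper bounds use purpose-built networks and optimizers. They show that the lower bounds are tight for the class, and do not assert that standard ECCT training succeeds.

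The closest earlier work is that of Abbe and Boix-Adser\`a \cite{abbeboix}. Building on \cite{ng,shalev,abbesandon}, they use symmetries of training, including sign flips, to turn one target into a family that is hard for statistical queries. We follow this strategy. Their theorem treats population gradients, a scalar label and an input law that is invariant under the symmetry. In decoding, the law of the syndrome is far from invariant, and a single labeled frame reveals the hidden symmetry exactly. The hardness comes from the bit-wise form of the loss. Our closure is analogous to the staircase property of sparse functions \cite{staircase}. Related obstructions for generative models of toric-code syndromes appear in \cite{kumar}, and gradient signal strengths of quantum decoders are measured in \cite{bilgin}.

\section{Preliminaries}

\subsection{Problem Statement}

Let $\Cd\subsetneq\F_2^n$ be a linear code with an $r\times n$ parity-check matrix $\bH$. Redundant rows are allowed. The row space of $\bH$ is the dual code $\Cd^{\perp}$. We call its elements \emph{checks} and write $d^{\perp}$ for the least weight of a nonzero check. Put $\chi_{\bv}(\bz)=(-1)^{\bv\cdot\bz}$.

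We consider binary-input memoryless symmetric (BMS) channels. Let $\brho=|\mathbf{y}|$ be the reliabilities of the received word, and let $\bz\in\F_2^n$ be the error pattern of its hard decisions, with ties broken at random. The pairs $(\rho_j,z_j)$ are i.i.d.\ and independent of the codeword, and $D_j=\E[(-1)^{z_j}\mid\rho_j]\geq0$. Define
\begin{equation}
p=\Pr(z_j=1),\qquad \alpha=\E D_j=1-2p,\qquad \nu=\E D_j^2 .
\end{equation}
We assume $0<p<1/2$, so that $0<\alpha^2\leq\nu\leq\alpha<1$. On the binary symmetric channel (BSC), $\nu=\alpha^2$.

A \emph{frame} is a triple $(\brho,\bz,\bs)$, where $\bs=\bH\bz$ is the syndrome. A decoder estimates $\bz$ from $(\brho,\bs)$. Errors in this estimate are exactly the errors in the decoded codeword \cite[Lemma~2]{zhang}. We write $\Rk_{\mathrm{BER}}$ and $\Rk_{\mathrm{FER}}$ for the true bit and frame error rates, and $\Rk$ for either one.

For a subspace $V\subseteq\Cd^{\perp}$, let $V\bz=(\bv\cdot\bz)_{\bv\in V}$, and let $\Rk^*(V)$ be the least risk of an estimator that sees only $(\brho,V\bz)$. Thus $\Rk^*(\Cd^{\perp})$ is the maximum a posteriori (MAP) risk. At the other extreme, $\Rk^*_{\mathrm{BER}}(\{0\})=p$ and $\Rk^*_{\mathrm{FER}}(\{0\})=1-(1-p)^n$.

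\subsection{Hellinger Distance and Adaptive Experiments}

We write $\TV$ for total variation distance. The Hellinger distance is given by $\He^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, and it does not increase when both laws are convolved with a third. The following chain rule is known up to its constant \cite{jayram,foster}. Appendix~\ref{app:chain} gives a proof.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of $(X_0,\dots,X_N)$ that agree on $X_0$. Suppose that the conditional laws $P_t$ and $Q_t$ of $X_t$ given the past have positive densities for $t\geq1$. Then
\begin{equation}
\TV(P,Q)\leq 5\Big(\sum_{t=1}^{N}\E_Q\He^2(P_t,Q_t)\Big)^{1/2}.
\end{equation}
\end{lemma}

\section{Main Results}

\subsection{The Training Pipeline of ECCT}

ECCT embeds the $a$-th syndrome bit as $(1-2s_a)\bW_a$, with a separate trainable vector $\bW_a\in\mathbb{R}^d$ for each position \cite[Sec.~4.1]{ecct}. We use this original $\pm1$ form, whereas \cite{zhang} writes the syndrome entries as bits. No other feature of the architecture is needed.

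\begin{definition}[Syndrome Network]\label{def:net}
A syndrome network has weights $\theta=(\theta',\bW_1,\dots,\bW_r)$ and output
\begin{equation}
f_\theta(\brho,\bs)=\Phi\big(\theta',\brho,(-1)^{s_1}\bW_1,\dots,(-1)^{s_r}\bW_r\big)\in\mathbb{R}^n ,
\end{equation}
where the map $\Phi$ may depend arbitrarily on $\bH$. It estimates $z_j=1$ when $f_\theta(\brho,\bs)[j]>0$.
\end{definition}

This includes ECCT with any number of layers and heads, any mask, normalization and activation, and its dense output layer. It also includes fully connected networks with $\pm1$ syndrome inputs.

\begin{definition}[Gradient Training]\label{def:train}
Fix a bit-wise loss $l$, such as the cross-entropy, a clipping radius $A$, a batch size $B$ and a precision $\Gamma$. Let $g_j(\theta;\brho,\bs,z_j)$ be the backpropagated gradient of $l(f_\theta(\brho,\bs)[j],z_j)$, projected onto the Euclidean ball of radius $A$. Put $g=\frac1n\sum_{j}g_j$. Step $t=1,\dots,N$ draws $B$ fresh frames and computes
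\begin{equation}\label{eq:step}
\hat g_t=\frac1B\sum_{i=1}^{B}g(\theta_{t-1};\brho_i,\bs_i,\bz_i)+\frac{A}{\Gamma}\,\xi_t,
\qquad
\theta_t=U_t(\theta_0,\hat g_1,\dots,\hat g_t).
\end{equation}
Here the $\xi_t$ are independent standard Gaussian vectors, and the measurable maps $U_t$ form the optimizer.
\end{definition}

Clipping and Gaussian noise are the usual model of finite gradient precision \cite{abbesandon,abbeboix}. Clipping has no effect on a class whose per-bit gradients are already bounded by $A$. When $\Gamma=B$, the standard deviation of the noise equals the largest possible contribution of one frame to the batch average.

For $\bc\in\F_2^r$, let $T_{\bc}$ be the linear map that negates $\bW_a$ whenever $c_a=1$ and fixes all other weights.

\begin{assumption}[Sign Symmetry]\label{as:sym}
For every $\bc\in\F_2^r$:
\begin{itemize}
\item Initialization: $T_{\bc}\theta_0$ has the same law as $\theta_0$.
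\item Optimizer: $U_t(T_{\bc}\theta_0,T_{\bc}\hat g_1,\dots,T_{\bc}\hat g_t)=T_{\bc}U_t(\theta_0,\hat g_1,\dots,\hat g_t)$.
\end{itemize}
\end{assumption}

The first condition holds when the $\bW_a$ have independent centered Gaussian or uniform entries, drawn independently of $\theta'$. The weights $\theta'$ may be initialized in any way. The second condition holds for SGD, momentum and Adam, with any learning-rate schedule and weight decay. An \emph{admissible method} is a syndrome network trained as in Definition~\ref{def:train} under Assumption~\ref{as:sym}.

For $\be\in\F_2^n$, let $P_{\be}$ be the law of the shifted frame $(\brho,\bz,\bH(\bz+\be))$. The next lemma says that an admissible method behaves in the same way on every coset of the code.

\begin{lemma}\label{lem:coset}
Train an admissible method on frames from $P_{\be}$, and test it on a fresh frame from $P_{\be}$. The joint law of $(\brho,\bz,f_{\theta_N}(\brho,\bs))$ does not depend on $\be$.
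\end{lemma}

\begin{proof}
Let $\bc=\bH\be$. By Definition~\ref{def:net} and the chain rule,
\[
f_{T_{\bc}\theta}(\brho,\bs+\bc)=f_\theta(\brho,\bs),\qquad
g(T_{\bc}\theta;\brho,\bs+\bc,\bz)=T_{\bc}\,g(\theta;\brho,\bs,\bz).
\]
Given a run on $P_{\mathbf 0}$, build a run on $P_{\be}$ with the same pairs $(\brho,\bz)$, initialization $T_{\bc}\theta_0$ and noise $T_{\bc}\xi_t$. This run has the correct law, and by induction its weights are $T_{\bc}\theta_t$. The two test outputs are therefore equal.
\end{proof}

\subsection{Lower Bound via the Dual Distance}

\begin{theorem}\label{thm:dual}
Run any admissible method for $N$ steps. Each batch may use its own BMS channel, chosen in advance, provided that $\E D_j^2\leq\nu$ for each of them. Let
\begin{equation}\label{eq:delta}
\delta=10\,\Gamma\sqrt{N\,\nu^{\,d^{\perp}-1}}\;\exp\!\Big(\frac{3\Gamma^2}{\nu B^2}\Big).
\end{equation}
Then, on every BMS test channel with hard-decision error probability $p$,
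\begin{equation}\label{eq:main}
\E\,\Rk_{\mathrm{BER}}(f_{\theta_N})\geq p-\delta,
\qquad
\E\,\Rk_{\mathrm{FER}}(f_{\theta_N})\geq 1-(1-p)^n-\delta .
\end{equation}
Moreover, the law of $(\brho,\bz,f_{\theta_N}(\brho,\bs))$ is within total variation distance $\delta$ of a law under which the output is independent of $\bz$ given $\brho$.
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:dual}]
By Lemma~\ref{lem:coset}, we may shift all syndromes by one random $\bH\be$. We compare this with training on syndromes that are independent of the noise. A check reveals information about $\be$ only to the extent that its parity on $\bz$ can be predicted. The $k$-th moment of $g$ is an average of terms that involve at most $k$ labels. Each term leaves at least $d^{\perp}-k$ bits of every check unknown, so its dependence on $\be$ is exponentially small. The Gaussian noise suppresses the high moments. Hence the two training runs are close in law. The full proof is in Appendix~\ref{app:dual}.
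\end{proof}

\begin{remark}
If $\Gamma\leq B$, then halving the uncoded BER requires
\begin{equation}\label{eq:halve}
N\geq \frac{p^2e^{-6/\nu}}{400\,\Gamma^2}\;\nu^{\,1-d^{\perp}} .
\end{equation}
The noise may also be far smaller than the contribution of one frame. As long as $\Gamma^2/B^2\leq\frac{\nu}{12}(d^{\perp}-1)\ln(1/\nu)$, we have $\delta\leq10\Gamma\sqrt N\nu^{(d^{\perp}-1)/4}$. This includes the case $B=1$.
\end{remark}

\subsection{Characterization of Trainable Codes}

A heavy check need not be hard to learn, because checks learned earlier may remove most of the noise on its support. The following definition accounts for this effect.

\begin{definition}[Predictable Closure]\label{def:closure}
The advantage of a check $\bv$ given a subspace $V\subseteq\Cd^{\perp}$ is
\begin{equation}
\adv(\bv\mid V)=\max_{|h|\leq1}\E\big[\chi_{\bv}(\bz)\,h(\brho,V\bz)\big].
\end{equation}
For $\epsilon\in(0,1]$, start from $V=\{0\}$. While some $\bv\in\Cd^{\perp}\setminus V$ has $\adv(\bv\mid V)\geq\epsilon$, replace $V$ by the span of $V$ and $\bv$. The final subspace is denoted by $V_\epsilon$.
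\end{definition}

The advantage is nondecreasing in $V$. By induction, every run of this procedure stays inside the final subspace of every other run. Hence $V_\epsilon$ depends only on the code, the channel and $\epsilon$. From now on, training and testing use the same channel.

\begin{theorem}[Trainability]\label{thm:closure}
The following hold for every code, every BMS channel and every $\epsilon\in(0,1]$.
\begin{enumerate}
\item After $N$ steps, every admissible method satisfies
\begin{equation}
\E\,\Rk(f_{\theta_N})\geq\Rk^*(V_\epsilon)-10\,\Gamma\sqrt{N\epsilon/\alpha}\;\exp\!\Big(\frac{3\Gamma^2}{\alpha B^2}\Big).
\end{equation}
\item For all $B,\Gamma\geq1$ and $\eta\in(0,1)$, some admissible method with the cross-entropy loss satisfies
\begin{equation}
\E\,\Rk(f_{\theta_N})\leq\Rk^*(V_\epsilon)+\eta
\qquad\text{with}\qquad
N\leq2n\big\lceil32\,\epsilon^{-2}\ln(n/\eta)\big\rceil .
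\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:closure}]
For the first part, we randomize only the checks outside $V_\epsilon$. The new ingredient is that revealing one label multiplies an advantage by at most $1/\alpha$, for every $V$. For the second part, a network learns the signs of the checks in the order of Definition~\ref{def:closure}. See Appendix~\ref{app:closure}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix a BMS channel and a sequence of codes with $n\to\infty$. Some sequence of admissible methods with $1\leq\Gamma\leq B$ and $N,\Gamma\leq n^{O(1)}$ has expected risk tending to zero if and only if $\Rk^*(V_{n^{-c}})\to0$ for some constant $c$.
\end{corollary}

\begin{proof}
For necessity, use part 1 with $c$ so large that $N\Gamma^2n^{-c}\to0$. For sufficiency, use part 2 with $\eta=1/n$.
\end{proof}

\subsection{Bounds for Classical Code Families}

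Fix $\Gamma$ and $B$ with $1\leq\Gamma\leq B$ and $\Gamma\leq n^{O(1)}$. Let $N^*$ be the least number of steps in which some admissible method reaches an expected BER of at most $p/2$.

\begin{theorem}[Algebraic Codes]\label{thm:algebraic}
On the BSC with crossover probability $p$, the following hold as $n\to\infty$.
\begin{enumerate}
\item For primitive narrow-sense BCH codes of designed distance $2t+1$, with $\log n\ll t\ll\sqrt n$ and $p=t/(2n)$,
\[
\ln N^*=(1+o(1))\,t .
\]
\item For fixed $p$ and Reed--Muller codes whose rates converge to a positive limit below capacity,
\[
\ln N^*=2d^{\perp}\ln\frac1{1-2p}+O(\log n)=n^{1/2+o(1)} .
\]
\item For binary images of Reed--Solomon codes of length $2^\ell$ and rate $1/2$ over $\F_{2^\ell}$, with $p=1/(8\ell)$,
\[
\ln N^*=\Omega(n/\log^2n).
\]
\end{enumerate}
In cases 1 and 3, bounded-distance decoding runs in polynomial time and has FER at most $e^{-np/3}$.
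\end{theorem}

\begin{theorem}[LDPC and Polar Codes]\label{thm:polar}
On every BMS channel, $V_\epsilon=\Cd^{\perp}$ in the following cases.
\begin{enumerate}
\item The dual code is spanned by checks of weight at most $\Delta$, and $\epsilon=\alpha^{\Delta}$.
\item $\Cd$ is a nonzero polar code, the error probabilities of its information bit-channels sum to at most $1/(16n^2)$, and $\epsilon=1/(8n^2)$.
\end{enumerate}
Consequently, an admissible method comes within $\eta\leq1/2$ of the MAP risk in $O(n\alpha^{-2\Delta}\log(n/\eta))$ and $O(n^5\log(n/\eta))$ steps, respectively.
\end{theorem}

The condition on the polar code can be met at every rate below capacity for large $n$ \cite{arikantelatar}.

\begin{proof}[Proof-Sketch of Theorems~\ref{thm:algebraic} and~\ref{thm:polar}]
On the BSC, our lower and upper bounds have the same exponent when the dual code is spanned by checks of nearly minimum weight. This holds for the BCH and Reed--Muller codes above. For polar codes, we work with the maximal frozen subtrees of the decoding tree. The root of such a subtree is one polarization step away from an ancestor of an information bit. Its advantage is therefore at least of order $n^{-2}$, although its leaves may be almost unpredictable. See Appendices~\ref{app:algebraic} and~\ref{app:polar}.
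\end{proof}

\subsection{Asymptotic Scaling and Insights}

\textbf{Training set size}: Training uses $m=NB$ frames, so the bounds on $N$ are also bounds on $m$. For the BCH codes above, the difficulty is neither expressive power nor overfitting. Consider a residual ReLU ECCT with biases and no normalization, and give each token its own coordinate. Layers of uniform attention spread the syndrome signs over the mask graph, and the feed-forward layers can then evaluate a Boolean circuit for bounded-distance decoding. Polynomially many weights of polynomial bit length suffice. A union bound over this finite class shows that empirical risk minimization halves the BER with $n^{O(1)}$ frames. Gradient training needs $e^{(1-o(1))t}$ frames.

\textbf{Sparse (masked) attention}: In the generalization bounds of \cite{zhang}, sparsity appears inside a logarithm. In the training cost, the weight of the sparsest check appears in the exponent. Our bounds depend on $\bH$ only through its row space, so no choice of parity-check matrix or mask avoids them. Heavy rows in $\bH$ are not themselves the obstacle, as polar codes show.

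\textbf{Training SNR}: Theorem~\ref{thm:dual} depends on the cleanest training channel. A schedule that succeeds with polynomial $N$ and $\Gamma\leq B$ must therefore contain batches with $\ln(1/\nu)=O(\log n/d^{\perp})$. On the BSC, these batches put only $O(\log n)$ errors, on average, on a minimum-weight check.

\textbf{Scope of the model}: Some gradient noise is necessary for a bound that covers all architectures. Without it, a designed network can expose a whole frame in its gradient \cite{abbesandon,abbekamath}, and one frame determines the coset. Noise-free training of the standard ECCT is not settled here; \cite{barzilai} discusses this difficulty for other problems. The lower bounds also do not cover reuse of frames, clipping applied only to whole-frame gradients, or losses that are not bit-wise. Nor do they cover designs that break the sign symmetry, such as $\{0,1\}$ or shared syndrome embeddings, or an extra input that counts unsatisfied checks.

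\section{Numerical Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:dual} on the BSC with $\Gamma=B=128$. When $(1-p)^n\leq0.1$, an expected FER of at most $0.4$ requires $\delta\geq1/2$, that is, $N\geq\nu^{1-d^{\perp}}e^{-6/\nu}/(400\Gamma^2)$. The entries are values of this formula, rounded down; no simulations were run. For comparison, the models in \cite{ecct} are trained for about $10^6$ steps with this batch size. At length $63$ the bound is void, which is consistent with the success reported there.

\begin{table}[h]
\centering
\caption{Steps needed to reach an expected FER of $0.4$}
\label{tab}
\begin{tabular}{lcccc}
\hline
Code & $n$ & $d^{\perp}$ & $p$ & Lower bound on $N$\\
\hline
Any code & $63$ & $\leq63$ & $0.02$ & none\\
BCH, $t=64$ & $65535$ & $\geq16640$ & $0.0007$ & $10^{10}$\\
Reed--Muller, order $7$ & $16384$ & $256$ & $0.05$ & $10^{13}$\\
Binary image of RS$(4095,2047)$ & $49140$ & $\geq2048$ & $0.02$ & $10^{62}$\\
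\hline
\end{tabular}
\end{table}

\section{Conclusion}

We showed that noisy gradient training of ECCT takes a number of steps exponential in the dual distance, even for codes that a polynomial-size ECCT can decode. Within the class of sign-symmetric methods, polynomial trainability is determined by the checks that can be predicted one after another. This criterion separates polar and LDPC codes from BCH, Reed--Muller and Reed--Solomon codes. It remains open whether the standard ECCT with Adam attains polynomial cost on the first two families.

\appendices

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

We prove a general bound that also gives Theorem~\ref{thm:closure}. Dividing all gradients by $A$, we assume $A=1$. Fix a subspace $V\subseteq\Cd^{\perp}$, and let $\be$ be uniform on the supercode $V^{\perp}\supseteq\Cd$. Let $Q=\E_{\be}P_{\be}$. Thus every frame drawn from $Q$ has its own independent shift. For $S\subseteq[n]$, define
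\begin{equation}
\mu_{\bv,S}=\E[\chi_{\bv}(\bz)\mid\brho,V\bz,\bz_S],
\qquad
\lambda_k=\max_{\bv\in\Cd^{\perp}\setminus V,\ |S|\leq k}\E\mu_{\bv,S}^2 ,
\end{equation}
with $\lambda_k=0$ if $V=\Cd^{\perp}$. All norms are Euclidean.

\begin{lemma}\label{lem:fourier}
Let $|S|\leq k$, and let $\phi(\brho,\bs,\bz_S)$ be vector-valued with $\|\phi\|\leq M$. Then
\[
\E_{\be}\|\E_{P_{\be}}\phi-\E_Q\phi\|^2\leq\lambda_kM^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be a set of representatives of $\Cd^{\perp}/V$ that contains $\mathbf 0$. For $\mathbf x\in V^{\perp}$, the sum $\sum_{\bv\in\mathcal V}\chi_{\bv}(\mathbf x)$ equals $|\mathcal V|$ if $\mathbf x\in\Cd$ and is zero otherwise.

Under $Q$, write $\bs=\bH(\bz+\be')$ with $\be'$ uniform on $V^{\perp}$. For a check $\bv$, the sign $\chi_{\bv}(\bz+\be')$ is a function of $\bs$, which we denote by $\tilde\chi_{\bv}(\bs)$. Given $(\brho,\bz)$, the syndrome is uniform on $|V^{\perp}/\Cd|=|\mathcal V|$ values. Hence
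\begin{equation}\label{eq:lr}
\frac{dP_{\be}}{dQ}=|\mathcal V|\,\mathbb{I}(\be+\be'\in\Cd)
=\sum_{\bv\in\mathcal V}\chi_{\bv}(\be)\,\tilde\chi_{\bv}(\bs)\,\chi_{\bv}(\bz).
\end{equation}
Under $Q$, the syndrome determines $V\bz$, and its conditional law given $(\brho,\bz)$ depends only on $V\bz$. Therefore $\E_Q[\chi_{\bv}(\bz)\mid\brho,\bs,\bz_S]=\mu_{\bv,S}$. With $\psi_{\bv}=\tilde\chi_{\bv}(\bs)\mu_{\bv,S}$, equation \eqref{eq:lr} gives
\[
\E_{P_{\be}}\phi-\E_Q\phi=\sum_{\bv\in\mathcal V\setminus\{\mathbf 0\}}\chi_{\bv}(\be)\,\E_Q[\psi_{\bv}\phi].
\]
For distinct $\bv,\bv'\in\mathcal V$ we have $\bv+\bv'\notin V$, so $\chi_{\bv+\bv'}$ has mean zero on $V^{\perp}$. This shows that the functions $\chi_{\bv}(\be)$ are orthonormal. By conditioning on $(\brho,\bz)$, it also shows that the $\psi_{\bv}$ are orthogonal in $L^2(Q)$. For $\bv\neq\mathbf 0$, we have $\E_Q\psi_{\bv}^2\leq\lambda_k$. Bessel's inequality, applied to each coordinate of $\phi$, now gives
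\[
\E_{\be}\|\E_{P_{\be}}\phi-\E_Q\phi\|^2=\sum_{\bv\in\mathcal V\setminus\{\mathbf 0\}}\|\E_Q[\psi_{\bv}\phi]\|^2\leq\lambda_k\E_Q\|\phi\|^2.\qedhere
\]
\end{proof}

The next lemma uses the standard moment expansion for Gaussian mixtures; see \cite{wuyang}.

\begin{lemma}\label{lem:frame}
Fix $\theta$ and $a>0$. Let $\tilde P_{\be}$ and $\tilde Q$ be the laws of $g+a^{-1/2}\xi$ for one frame from $P_{\be}$ and $Q$, respectively, where $\xi$ is an independent standard Gaussian vector. Then
\[
\E_{\be}\He^2(\tilde P_{\be},\tilde Q)\leq e^{a/2}\sum_{k\geq1}\lambda_k\frac{(4a)^k}{k!}.
\]
\end{lemma}

\begin{proof}
Put $G_j=\sqrt a\,(g_j-\E_Qg)$ and $G=\frac1n\sum_jG_j$. These functions of the frame do not depend on $\be$. They satisfy $\|G_j\|\leq2\sqrt a$, $\E_QG=0$ and $\E_Q\|G\|^2\leq a$. An affine change of variables reduces the claim to the two laws of $G+\xi$. Their densities with respect to the standard Gaussian measure $\gamma$ are
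\[
\pi_{\be}(x)=\E_{P_{\be}}e^{\langle G,x\rangle-\|G\|^2/2},
\qquad
\pi(x)=\E_Qe^{\langle G,x\rangle-\|G\|^2/2}.
\]
Jensen's inequality gives $\pi\geq e^{-a/2}$, so $(\sqrt{\pi_{\be}}-\sqrt\pi)^2\leq e^{a/2}(\pi_{\be}-\pi)^2$. For any vectors $G$ and $G'$,
\[
\int e^{\langle G,x\rangle-\|G\|^2/2}\,e^{\langle G',x\rangle-\|G'\|^2/2}\,d\gamma(x)
=e^{\langle G,G'\rangle}=\sum_{k\geq0}\frac{\langle G^{\otimes k},G'^{\otimes k}\rangle}{k!}.
\]
Integrating both vectors against the signed measure $P_{\be}-Q$ gives
\begin{equation}\label{eq:moments}
\He^2(\tilde P_{\be},\tilde Q)\leq e^{a/2}\sum_{k\geq1}\frac{\|\E_{P_{\be}}G^{\otimes k}-\E_QG^{\otimes k}\|^2}{k!}.
\end{equation}
The tensor $G^{\otimes k}$ is the average of the tensors $G_{j_1}\otimes\dots\otimes G_{j_k}$. Each of these depends only on $\brho$, $\bs$ and at most $k$ labels, and has squared norm at most $(4a)^k$. By convexity and Lemma~\ref{lem:fourier}, the $k$-th numerator in \eqref{eq:moments} has mean at most $\lambda_k(4a)^k$ over $\be$.
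\end{proof}

\begin{theorem}\label{thm:master}
Let $q\in(0,1]$, and suppose that $\lambda_k\leq\Lambda q^{-k}$ for all $k\geq1$ and every training channel. Then, for every admissible method, the law of $(\brho,\bz,f_{\theta_N}(\brho,\bs))$ on a test frame is within total variation distance
\[
\delta=10\,\Gamma\sqrt{N\Lambda/q}\;\exp\!\Big(\frac{3\Gamma^2}{qB^2}\Big)
\]
of a law under which the output is independent of $\bz$ given $(\brho,V\bz)$. In particular, $\E\,\Rk(f_{\theta_N})\geq\Rk^*(V)-\delta$.
\end{theorem}

\begin{proof}
\emph{One step.} Fix $\theta_{t-1}$ and put $a=\Gamma^2/B^2$. By \eqref{eq:step}, $B\hat g_t$ is a sum of $B$ independent frame gradients plus $a^{-1/2}\xi_t$. Change the frames from $Q$ to $P_{\be}$ one at a time, as in the hybrid argument of \cite{cheu}. Two consecutive laws are the convolutions of $\tilde Q$ and $\tilde P_{\be}$ with a common law. The Hellinger distance between the two laws of $\hat g_t$ is therefore at most $B\He(\tilde P_{\be},\tilde Q)$. By Lemma~\ref{lem:frame} and $e^x-1\leq xe^x$, its square has mean over $\be$ at most
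\begin{equation}\label{eq:onestep}
B^2e^{a/2}\Lambda\,(e^{4a/q}-1)\leq\frac{4\Gamma^2\Lambda}{q}\,e^{6a/q}.
\end{equation}

\emph{All steps.} Let $\mathbb P_{\be}$ and $\mathbb Q$ be the laws of $(\theta_0,\hat g_1,\dots,\hat g_N)$ when all training frames come from $P_{\be}$ and from $Q$, respectively. The law $\mathbb Q$ does not depend on $\be$, and \eqref{eq:onestep} holds for every history. Lemma~\ref{lem:chain} and Jensen's inequality give
\[
\E_{\be}\TV(\mathbb P_{\be},\mathbb Q)\leq5\Big(N\,\frac{4\Gamma^2\Lambda}{q}\,e^{6a/q}\Big)^{1/2}=\delta .
\]

\emph{Testing.} By Lemma~\ref{lem:coset}, the law of $(\brho,\bz,f_{\theta_N}(\brho,\bs))$ is unchanged if we draw $\be$ and then train and test on $P_{\be}$. Replace the training run by one drawn from $\mathbb Q$. This changes the law by at most $\delta$. The weights are now independent of $\be$, so the test frame has law $Q$ and is independent of the weights. Its syndrome can be generated from $V\bz$ and independent randomness. The output is thus a randomized function of $(\brho,V\bz)$, and its risk is at least $\Rk^*(V)$. The last claim follows because both losses take values in $[0,1]$.
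\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Take $V=\{0\}$. By independence, $|\mu_{\bv,S}|=\prod_{j\in\operatorname{supp}(\bv)\setminus S}D_j$. Hence $\E\mu_{\bv,S}^2\leq\nu^{|\operatorname{supp}(\bv)\setminus S|}\leq\nu^{d^{\perp}-k}$ for every nonzero check and $|S|\leq k$. Apply Theorem~\ref{thm:master} with $\Lambda=\nu^{d^{\perp}}$ and $q=\nu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:closure}}\label{app:closure}

\begin{lemma}\label{lem:labels}
For every subspace $V$, check $\bv$ and set $S$, we have $\E\mu_{\bv,S}^2\leq\alpha^{-|S|}\adv(\bv\mid V)$.
\end{lemma}

\begin{proof}
Let $\bz'$ be $\bz$ with the coordinates in $S$ set to zero, and let $\brho'$ be the reliabilities outside $S$. We have $\E\mu_{\bv,S}^2=\E[\chi_{\bv}(\bz)\mu_{\bv,S}]$. Average first over $(\brho_S,\bz_S)$, which is independent of $(\brho',\bz')$. Since $V\bz$ is determined by $V\bz'$ and $\bz_S$, this gives a function $h'$ with $|h'|\leq1$ and
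\begin{equation}\label{eq:hprime}
\E\mu_{\bv,S}^2=\E[\chi_{\bv}(\bz')\,h'(\brho',V\bz')].
\end{equation}
Let $\kappa$ be the signed measure on $\F_2$ with $\kappa(0)=(1-p)/\alpha$ and $\kappa(1)=-p/\alpha$. Its convolution with the Bernoulli$(p)$ law is the point mass at zero, and $|\kappa(0)|+|\kappa(1)|=1/\alpha$. Define
\[
h(\brho,V\bz)=\sum_{\bu:\ \operatorname{supp}(\bu)\subseteq S}\Big(\prod_{j\in S}\kappa(u_j)\Big)\chi_{\bv}(\bu)\,h'\big(\brho',V(\bz+\bu)\big).
\]
Then $|h|\leq\alpha^{-|S|}$. In $\E[\chi_{\bv}(\bz)h]$, the vector $\bz$ appears only through $\bz+\bu$, so the sum over $\bu$ cancels the noise on $S$. This expectation therefore equals \eqref{eq:hprime}. By Definition~\ref{def:closure}, it is at most $\alpha^{-|S|}\adv(\bv\mid V)$.
\end{proof}

\begin{proof}[Proof of part 1]
Every check outside $V_\epsilon$ has advantage less than $\epsilon$ given $V_\epsilon$. By Lemma~\ref{lem:labels}, $\lambda_k\leq\epsilon\alpha^{-k}$ for $V=V_\epsilon$. Apply Theorem~\ref{thm:master} with $\Lambda=\epsilon$ and $q=\alpha$.
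\end{proof}

\begin{proof}[Proof of part 2]
We use gradient steps to answer statistical queries, as in \cite{abbesandon,abbekamath}. Let $\bv_1,\dots,\bv_K$, with $K\leq n$, be the checks added in Definition~\ref{def:closure}, and write $\bv_i=\bu_i^{\top}\bH$. Choose functions $h_i$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:guess}
\E\big[\chi_{\bv_i}(\bz)\,h_i\big(\brho,(\bv_k\cdot\bz)_{k<i}\big)\big]\geq\epsilon .
\end{equation}

\emph{Network.} Take $d=1$ and $A=1$. Initialize $\bW_a=(-1)^{c_a}$ with $\bc$ uniform on $\F_2^r$. The network reads only the signs of its syndrome tokens, so it sees $\bs'=\bs+\bc$. Note that $\bu_i\cdot\bs'=\bv_i\cdot\bz+\beta_i$, where $\beta_i=\bu_i\cdot\bc$.

The weights $\theta'$ consist of a real probe $\omega$, a stage index $i$, a phase bit, and stored bits $\hat\beta_1,\dots,\hat\beta_K$. The network reads all of these except $\omega$ by rounding to the nearest integer, so their gradients vanish. In stage $i\leq K$, every output logit equals $b+\omega\phi_i$, where the phase bit selects $b=\pm\ln3$ and
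\[
\phi_i=(-1)^{\bu_i\cdot\bs'}\,h_i\big(\brho,(\bu_k\cdot\bs'+\hat\beta_k)_{k<i}\big).
\]
In stage $K+1$, the network applies the estimator that attains $\Rk^*(V_\epsilon)$ to $\brho$ and $(\bu_k\cdot\bs'+\hat\beta_k)_{k\leq K}$.

\emph{Optimizer.} Keep $\omega=0$ and leave the $\bW_a$ unchanged. The cross-entropy gradient of bit $j$ is then supported on the coordinate $\omega$. It equals $(\frac34-z_j)\phi_i$ or $(\frac14-z_j)\phi_i$, according to the phase, so it is not clipped. In stage $i$, run $M=\lceil32\epsilon^{-2}\ln(n/\eta)\rceil$ steps in each phase. Subtract the average observed $\omega$-gradient of the second phase from that of the first. Set $\hat\beta_i=0$ if the difference is positive and $\hat\beta_i=1$ otherwise, and pass to the next stage. This optimizer reads and changes only coordinates of $\theta'$, so Assumption~\ref{as:sym} holds.

\emph{Analysis.} Condition on $\bc$, and suppose that the earlier stored bits are correct. The difference has mean $\frac12\E\phi_i$. By \eqref{eq:guess}, this mean has sign $(-1)^{\beta_i}$ and absolute value at least $\epsilon/2$. By Hoeffding's lemma, the difference is sub-Gaussian with variance proxy $2(B^{-1}+\Gamma^{-2})/M\leq4/M$. Hence $\hat\beta_i\neq\beta_i$ with probability at most $e^{-M\epsilon^2/32}\leq\eta/n$. After $2KM$ steps, all stored bits are correct with probability at least $1-\eta$, and the risk is then $\Rk^*(V_\epsilon)$.
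\end{proof}

\section{Proof of Theorem~\ref{thm:algebraic}}\label{app:algebraic}

In all three cases, $\nu=\alpha^2$ is bounded away from zero and $p\geq1/n$ for large $n$. Thus \eqref{eq:halve} gives
\begin{equation}\label{eq:lower}
\ln N^*\geq2d^{\perp}\ln(1/\alpha)-O(\log n).
\end{equation}
Taking $h=1$ in Definition~\ref{def:closure} shows that, on any BMS channel,
\begin{equation}\label{eq:weight}
\adv(\bv\mid V)\geq\alpha^{|\operatorname{supp}(\bv)|}.
\end{equation}
Suppose that $\Cd^{\perp}$ is spanned by checks of weight at most $\Delta$ and that the MAP BER is at most $p/4$. Part 2 of Theorem~\ref{thm:closure}, with $\epsilon=\alpha^{\Delta}$ and $\eta=p/4$, then gives
\begin{equation}\label{eq:upper}
\ln N^*\leq2\Delta\ln(1/\alpha)+O(\log n).
\end{equation}
We also use the Chernoff bound: more than $2np$ errors occur with probability at most $e^{-np/3}$.

\emph{BCH codes.} Let $n=2^\ell-1$. The Carlitz--Uchiyama bound \cite[Ch.~9]{macwilliams} states that, when $2t-2<2^{\ell/2}$, every nonzero check has weight within $(t-1)2^{\ell/2}$ of $2^{\ell-1}$. Since $t\ll\sqrt n$, both $d^{\perp}$ and $\Delta$ are $(1+o(1))n/2$. Bounded-distance decoding corrects $t=2np$ errors, so the MAP BER is at most $e^{-t/6}$, which is below $p/4$ for large $n$. Finally, $\ln(1/\alpha)=(1+o(1))t/n$ and $\log n=o(t)$. Both \eqref{eq:lower} and \eqref{eq:upper} equal $(1+o(1))t$.

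\emph{Reed--Muller codes.} Let the code have length $2^\ell$ and order $k$. Its dual is the Reed--Muller code of order $\ell-k-1$, which has minimum distance $2^{k+1}$ and is spanned by its minimum-weight words \cite[Ch.~13]{macwilliams}. Thus $\Delta=d^{\perp}=2^{k+1}$. The rate is $\Pr(\operatorname{Bin}(\ell,1/2)\leq k)$, so a limiting rate in $(0,1)$ forces $k=\ell/2+O(\sqrt\ell)$ and $d^{\perp}=n^{1/2+o(1)}$. Reeves and Pfister \cite{reeves} proved that the MAP BER of Reed--Muller codes tends to zero at every limiting rate below the capacity of a BMS channel. Hence \eqref{eq:upper} applies and matches \eqref{eq:lower}.

\emph{Reed--Solomon codes.} Here $n=\ell2^\ell$. Any $2^{\ell-1}$ symbols of a uniform codeword are independent and uniform. The same holds for any $2^{\ell-1}$ bits of its binary image, so $d^{\perp}>2^{\ell-1}$. Since $\ln(1/\alpha)\geq2p$, inequality \eqref{eq:lower} gives $\ln N^*\geq n/(4\ell^2)-O(\log n)$. Bounded-distance decoding corrects $2^{\ell-2}=2np$ symbol errors, and hence every pattern of at most that many bit errors. \hfill$\qed$

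\section{Proof of Theorem~\ref{thm:polar}}\label{app:polar}

Part 1 follows from \eqref{eq:weight}. For part 2, apply the polar transform \cite{arikan} to the error pattern $\bz$, and call the result $\bu$. The frozen coordinates of $\bu$ are the parities of a basis of $\Cd^{\perp}$.

We recall the successive-cancellation tree. The root carries the $n$ bits of $\bz$, with side information $\brho$. Each internal node groups its bits into pairs $(x,x')$. Its left child carries the sums $x+x'$. Its right child carries the bits $x'$, with the sums as additional side information. At every node, the bits together with their side information are i.i.d. As linear forms in $\bz$, these bits span the same space as the coordinates of $\bu$ below the node. Their side information is determined by $\brho$ and the coordinates of $\bu$ to the left of the node.

Let $D$ be the conditional mean of $(-1)^x$ for a bit $x$ at a node, given its side information, and call $b=\E|D|$ the advantage of the node. Let $D'$ be the corresponding quantity for the paired bit. The advantages of the two children are
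\begin{equation}\label{eq:polar}
b^-=\E|DD'|=b^2,
\qquad
b^+=\E\frac{|D+D'|+|D-D'|}{2}=\E\max(|D|,|D'|)\in[b,2b].
\end{equation}
The error probability of the bit-channel at a leaf is $(1-b)/2$. Every information leaf therefore has advantage at least $1/2$. By \eqref{eq:polar}, one step down the tree at most doubles the advantage, so every ancestor of an information leaf has advantage at least $1/(2n)$.

Call a node frozen if all leaves below it are frozen. The parent of a maximal frozen node is an ancestor of an information leaf. By \eqref{eq:polar}, every maximal frozen node has advantage at least $1/(4n^2)$.

Take $\epsilon=1/(8n^2)$ and treat the maximal frozen nodes from left to right. Suppose that the checks of all earlier ones lie in $V_\epsilon$. From $(\brho,V_\epsilon\bz)$, successive cancellation recovers all coordinates of $\bu$ to the left of the current node, except with probability at most $1/(16n^2)$. Use these estimates in place of the true side information. This guesses each bit at the node with advantage at least
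\[
\frac1{4n^2}-\frac2{16n^2}=\epsilon .
\]
Hence the checks of this node also lie in $V_\epsilon$. The maximal frozen nodes cover all frozen leaves, so $V_\epsilon=\Cd^{\perp}$. The step counts follow from part 2 of Theorem~\ref{thm:closure}. \hfill$\qed$

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

All expectations are under $Q$. Let $Y_t=\sqrt{(dP_t/dQ_t)(X_t)}-1$, and let $h=\sum_t\E\He^2(P_t,Q_t)$. Given the past, $Y_t$ has mean $-\He^2(P_t,Q_t)/2$ and second moment $\He^2(P_t,Q_t)$. Splitting $\sum_tY_t$ into a martingale and its drift gives $\E|\sum_tY_t|\leq\sqrt h+h/2$.

Put $Z=\prod_t(1+Y_t)$. We claim that
\[
(1-Z)_+\leq\Big|\sum_tY_t\Big|+4\sum_tY_t^2 .
\]
If some $Y_t<-1/2$, the right side exceeds $1$. Otherwise, use $1-Z\leq-\ln Z$ and the inequality $\ln(1+y)\geq y-y^2$ for $y\geq-1/2$. Since $dP/dQ=Z^2$,
\[
\TV(P,Q)=\E(1-Z^2)_+\leq2\,\E(1-Z)_+\leq2\sqrt h+9h .
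\]
This is at most $5\sqrt h$ when $\sqrt h\leq1/5$. For larger $h$ the lemma is trivial. \hfill$\qed$

\end{document}
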